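\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\LOLP}{\mathsf{LOLP}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}

\begin{document}

\title{Sharp Limits on Economies of Scale in Battery Sharing among Independent Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $N$ independent copies of a finite-state Markov generator share a battery, the loss of load probability is known to decay with the battery size at the same exponential rate as for one generator. We determine what independence gives without the Markov assumption. We allow any stationary ergodic, bounded, integer-valued net generation with positive mean whose standalone decay rate exists and is positive and finite. The shared decay rate, taken as a lower limit, then lies between $1/N$ and $2N/(N+1)$ times the standalone rate. Every value in this range is attained by a countable-state Markov chain. Thus independent users can need as much storage as perfectly correlated ones. They can also need less than a single user, but they can never halve its asymptotic requirement. We find the exact range for each polynomial mixing rate, and the exact worst case for heterogeneous users. The finite-state guarantee survives as soon as one participant mixes faster than every polynomial. Finally, the saving over private batteries is always within a factor of three of a concave nondecreasing function of $N$, and every such function occurs, up to normalization.
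\end{abstract}

\section{Introduction}

Storage is the usual remedy for the intermittency of wind and solar power, and its cost gives generators a reason to share it. Deulkar, Nair and Kulkarni \cite{DNK} showed that the gain from sharing can be very large. They measure reliability by the loss of load probability ($\LOLP$). If the $\LOLP$ decays at exponential rate $\lambda$ in the battery size, a small target $\epsilon$ calls for a battery of size about $\lambda^{-1}\log(1/\epsilon)$. For independent users driven by finite-state Markov chains, they prove that the shared rate is at least the smallest standalone rate. To leading order, the battery of one user then serves all $N$. Perfectly correlated users would need $N$ times as much.

Their work raises three questions. It identifies independence as the source of the saving. Is independence enough? Its wind data show a battery that \emph{shrinks} with $N$ when the sites are far apart, which is read as a sign of negative correlation. Can independent users do the same, and by how much? Lastly, it asks for a model whose battery scaling lies between $O(1)$ and $O(N)$, and proposes weak dependence between users. Which scalings are possible with no dependence at all?

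We answer these questions in the large battery limit, for independent users whose net generation is stationary, ergodic, bounded and integer-valued, with positive mean. Let $\lambda^{(N)}$ be the decay rate for $N$ copies of a user, defined as a lower limit. If $\lambda^{(1)}$ is a true limit, positive and finite, we show that
\begin{equation}\label{eq:headline}
\frac1N\ \le\ \frac{\lambda^{(N)}}{\lambda^{(1)}}\ \le\ \frac{2N}{N+1},
\end{equation}
and that every value in this interval occurs. At the left end, independence saves nothing. The right end is the limit of any improvement on \cite{DNK} for independent copies. Two users can manage with three quarters of the battery that either needs alone, and no smaller fraction works for all small targets.

What controls the ratio is the memory of each user over time. For strong mixing coefficients of order $t^{-\gamma}$, we find the exact subinterval of \eqref{eq:headline} that remains. It closes to the point $1$ as $\gamma\to\infty$. For heterogeneous users with positive, finite standalone rates we give the exact worst case. It shows that the guarantee of \cite{DNK} holds whenever a single participant mixes faster than every polynomial, whatever the memory of the others. We also classify the possible scalings in $N$, up to a factor of three. In particular, independent copies of one user can need a battery that grows like $\log N$, or like $N^a$ for any $a\in[0,1]$.

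The extremal users are Markov chains with countably many states and net generation in $\{-1,0,1\}$. They are built to attain the bounds, and we do not offer them as models of wind.

\subsection*{Related literature}

The closest work is \cite{DNK}, which builds on the single-user analysis in \cite{Sizing}. Fair operation of the shared battery is studied in \cite{Fair}, and aggregation with storage in data centers in \cite{Koksal}. The decay rates in these papers come from the theory of effective bandwidths \cite{KWC,GW,Toomey}. It relies on a limiting logarithmic moment generating function, which adds over independent sources. We assume no such limit and no large deviations principle. Even fast strong mixing does not guarantee one \cite{BD}.

For Markov sources, the prefactor of the exponential can grow or shrink exponentially with the number of sources \cite{Botvich,CLW}. In our results the exponent itself changes. Long time scales and heavy-tailed sources have been studied extensively for infinite buffers; see \cite{DLS,ZBM}. There, pooling independent queues cannot push the exponential decay rate below the smallest individual rate, because the pooled workload is at most the sum of the independent individual workloads. The loss of rate in \eqref{eq:headline} is therefore an effect of finite capacity. To our knowledge, the sharp bounds and the classification below are new.

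Some of our tools are standard. Lemma~\ref{lem:path}(a) is the duality between reflection and absorption \cite{Siegmund,AS}. Lemmas~\ref{lem:dev} and~\ref{lem:mix} are weak forms of known estimates for mixing sequences \cite{Rio} and renewal processes \cite{Lindvall}. We prove all three.

\section{Two Families of Users}\label{sec:examples}

This section defines the users that attain our bounds and explains informally why they do. Their shared decay rates are proved in Section~\ref{sec:methods}.

\subsection{Construction}

A \emph{word} is a finite string of the letters $+$, $0$, $-$, which stand for a net generation of $1$, $0$, $-1$ in one slot. A \emph{word user} reads i.i.d.\ random words one after another. We call a run of $-$ letters a \emph{drop} and a run of $0$ letters a \emph{calm}. In each family below, the probability not assigned to the listed words goes to the one-letter word $+$, and the word length $L$ has finite mean.

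The pair (current word, position in it) is an irreducible, aperiodic, positive recurrent Markov chain. In steady state, each position of the word $w$ has probability $\pi(w)=\Pb[w]/\Eb L$.

Every nonempty prefix and suffix of our words has positive sum. So the mean net generation is positive, and an interval with a net deficit lies inside a single word. Let $d(w)$ count the $-$ letters of $w$. Each word opens with at least $d(w)$ letters $+$, and has no $+$ between two $-$ letters. A user operating alone with a battery of size $B$ therefore loses load in exactly $(d(w)-B)^+$ slots of $w$. Its $\LOLP$ is
\begin{equation}\label{eq:single}
p(B)=\sum_w (d(w)-B)^+\,\pi(w).
\end{equation}

\subsection{Type I: a drop between two calms}

Fix pairs $(a_j,\beta_j)_{j\ge1}$ of nonnegative numbers. For integers $1\le j\le m$, the word with label $(j,m)$ is
\[
(+)^{2m}\,0^{T}\,(-)^{m}\,0^{T}\,(+)^{2m},\qquad T=2m\lceil e^{\beta_j m}\rceil ,
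\]
and has probability $\frac12m^{-4}e^{-(a_j+\beta_j)m}$. Its length is at most $20m\,e^{\beta_jm}$, so $\Eb L<\infty$.

Suppose that all the pairs equal $(a,\beta)$. By \eqref{eq:single}, the standalone rate is $a+\beta$. Alone, the user must recharge between drops. In a pool, the drops of different users add up whenever their calms overlap. A given window of length $T$ contains a user's drop of size $m$ with probability about $e^{-am}$. So a battery of size $Nm$ is drained about $T^{-1}e^{-Nam}$ times per slot, which points to the shared rate $a+\beta/N$.

\subsection{Type II: a calm between two drops}

Fix $s\in(0,1)$. For $m\ge1$, put $T=\lceil e^{2sm}\rceil$. For each integer $G$ with $T\le G<2T$, the word
\[
(+)^{8m}\,(-)^{m}\,0^{G}\,(-)^{m}\,(+)^{8m}
\]
has probability $\frac12m^{-4}e^{-2m}/T$. By \eqref{eq:single}, the standalone rate is $1$.

The pool can now be drained in two ways. All users can align both of their drops, but then their random gaps $G$ must agree. Or one user can drain the battery alone, but then all the others must stay calm throughout its gap. Long gaps make the first way unlikely, and short gaps make the second unlikely. The two ways have equal exponents at $s=N/(N+1)$, which is the source of the constant $2N/(N+1)$.

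\section{Methods: The Range of the Shared Decay Rate}\label{sec:methods}

\subsection{Notation}

Intervals are sets of consecutive integer slots. For a net generation process $r(\cdot)$, the \emph{deficit} of an interval $I$ is $D(I)=-\sum_{k\in I}r(k)$. For integers $t\ge1$, set
\[
U_t=D((-t,0]),\qquad Y(t)=\max\{D(I):\ 0\in I,\ t\le |I|<2t\}.
\]
A subscript $i$ refers to user $i$. Constants $C$ do not depend on $B$, $t$ or $m$.

\subsection{Model}

A \emph{user} is a stationary, bounded, integer-valued process $(r(k))_{k\in\mathbb Z}$ whose time averages converge almost surely to a constant $\Delta>0$. Ergodicity and a positive mean suffice. A sum of independent users is again a user. As in \cite{DNK}, a battery of size $B$ is operated greedily:
\[
b(k+1)=\min\{\max\{b(k)+r(k),0\},B\}.
\]
We use the stationary solution, obtained as a monotone limit by starting empty in the distant past. A shared battery is driven by $r=\sum_{i=1}^N r_i$.

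The strong mixing coefficient $\alpha(t)$ of a user is the supremum of $|\Pb[E\cap F]-\Pb[E]\Pb[F]|$, over events $E$ determined by $(r(k))_{k\le0}$ and $F$ determined by $(r(k))_{k\ge t}$. The user is \emph{$\gamma$-mixing} if $\alpha(t)\le t^{-\gamma+o(1)}$, and \emph{$\infty$-mixing} if this holds for every finite $\gamma$. Every user is $0$-mixing. The finite-state chains of \cite{DNK} are $\infty$-mixing. The next two lemmas are proved in Section~\ref{sec:mixproofs}.

\begin{lemma}\label{lem:dev}
A $\gamma$-mixing user, $0\le\gamma<\infty$, satisfies $\Pb[Y(t)>-\Delta t/4]\le t^{-\gamma+o(1)}$.
\end{lemma}

\begin{lemma}\label{lem:mix}
A word user with $\Eb L^{1+\gamma'}<\infty$ for all $\gamma'<\gamma$ is $\gamma$-mixing.
\end{lemma}

By Lemma~\ref{lem:mix}, a Type I user with a single pair $(a,\beta)\neq(0,0)$ is $(a/\beta)$-mixing, and a Type II user is $(1/s-1)$-mixing.

\subsection{Loss of load probability}

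Slot $k$ is a \emph{loss slot} if $b(k)+r(k)<0$. We write $p(B)$ for the probability of this event for one user operating alone, and $\LOLP(B)$ for a pool. The \emph{decay rate} of a pool is
\[
\lambda=\liminf_{B\to\infty}\frac{-\log \LOLP(B)}{B}.
\]
We call it \emph{exact} if the limit exists. The standalone rate $\lambda_i$ is defined in the same way from $p_i$. For $N$ independent copies of one user we write $\LOLP^{(N)}$ and $\lambda^{(N)}$.

The following facts are proved in Section~\ref{sec:pathproof}.

\begin{lemma}\label{lem:path}
Fix a user and a size $B$. Let $\tau(k)$ be the least $t\ge1$ with $D((k-t,k])\notin\{1,\dots,B\}$, and let $I_k=(k-\tau(k),k]$.
\begin{enumerate}
\item[(a)] Slot $k$ is a loss slot if and only if $D(I_k)>B$. In particular, $p$ is nonincreasing.
\item[(b)] Every interval with deficit greater than $B$ contains a loss slot. Hence $\Pb[U_t>B]\le t\,p(B)$.
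\item[(c)] Let $\mathcal K$ be a random set of loss slots and $\mathcal A$ a random set of slots, jointly stationary with $r$. If $|I_k\cap\mathcal A|\ge h$ for all $k\in\mathcal K$, then
\[
h\,\Pb[0\in\mathcal K]\le (B+1)\,\Pb[0\in\mathcal A].
\]
\end{enumerate}
\end{lemma}

Let $B(\epsilon)$ be the smallest battery that meets the target $\epsilon$. By monotonicity, $\limsup_{\epsilon\downarrow0}B(\epsilon)/\log(1/\epsilon)=1/\lambda$ whenever $0<\lambda<\infty$. This is a limit if the rate is exact.

\subsection{Decay rate scaling}

We begin with the worst case for heterogeneous users.

\begin{theorem}\label{thm:worst}
Consider $N$ independent users. Suppose that user $i$ has standalone rate $\lambda_i\in(0,\infty)$ and is $\gamma_i$-mixing, with $0\le\gamma_i<\infty$. Then
\begin{equation}\label{eq:worst}
\lambda\ \ge\ \lambda_*:=\min\left\{\min_i\lambda_i,\ \ \frac{1+\sum_i\gamma_i}{\sum_i(1+\gamma_i)/\lambda_i}\right\}.
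\end{equation}
For every choice of these parameters there are Type I users for which all the rates are exact and $\lambda=\lambda_*$.
\end{theorem}

\begin{corollary}\label{cor:one}
If independent users have standalone rates in $(0,\infty)$ and at least one of them is $\infty$-mixing, then $\lambda\ge\min_i\lambda_i$.
\end{corollary}

\begin{proof}
Say user $1$ is $\infty$-mixing. Take $\gamma_i=0$ for $i\ge2$ and let $\gamma_1\to\infty$. The fraction in \eqref{eq:worst} tends to $\lambda_1$.
\end{proof}

This contains Corollary~1 of \cite{DNK}. Our main result bounds the rate from both sides.

\begin{theorem}\label{thm:range}
Let $N\ge2$ and $\gamma\in[0,\infty]$. If a $\gamma$-mixing user has an exact standalone rate $\lambda^{(1)}\in(0,\infty)$, then
\begin{equation}\label{eq:range}
1-\frac{N-1}{N}\cdot\frac1{1+\gamma}\ \le\ \frac{\lambda^{(N)}}{\lambda^{(1)}}\ \le\ 1+\frac{N-1}{N}\min\left\{\frac1{1+\gamma},\frac{N}{N+1}\right\}.
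\end{equation}
Every value in this interval is attained, with both rates exact, by a $\gamma$-mixing user of Type I or II.
\end{theorem}

The case $\gamma=0$ is \eqref{eq:headline}. It says that the ratio of the shared battery to the battery of one user has upper limit in $[\frac{N+1}{2N},N]$ as $\epsilon\downarrow0$. If $\gamma>0$, this upper limit is at most $1+1/\gamma$ for every $N$. So unbounded growth in $N$ requires mixing that fails every polynomial bound. The last theorem describes the possible growth. Note that $N\lambda^{(N)}/\lambda^{(1)}$ is the factor saved relative to $N$ private batteries.

\begin{theorem}\label{thm:shape}
Let $\Phi$ be the set of concave nondecreasing functions $\phi:[0,\infty)\to[0,\infty)$ with $\phi(1)>0$.
\begin{enumerate}
\item[(a)] For every user with $\lambda^{(1)}\in(0,\infty)$ there is $\phi\in\Phi$ such that $\phi(N)/3\le N\lambda^{(N)}\le\phi(N)$ for all $N$.
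\item[(b)] For every $\phi\in\Phi$ there is a Type I user with exact rates $\lambda^{(N)}=\phi(N)/N$ for all $N$.
\end{enumerate}
\end{theorem}

The choices $\phi(x)=x^{1-a}$ with $a\in[0,1]$, and $\phi(x)=x/\log(1+x)$, give batteries proportional to $N^a$ and to $\log(1+N)$.

Two comments on the scope of these results are in order.
\begin{enumerate}
\item The constant $2N/(N+1)$ bounds a lower limit, so it constrains the battery along a sequence of targets. For the upper limit of $-B^{-1}\log\LOLP^{(N)}(B)$ we prove only the bound $(2-1/N)\lambda^{(1)}$; see \eqref{eq:limsup}.
\item The examples also say something about finite chains. Replace all words with $m>m_0$ by the word $+$, and let the chain stay put with probability $\eta$ in each slot. The resulting finite chain meets all the assumptions of \cite{DNK}. As $m_0\to\infty$ and $\eta\downarrow0$, the finite-dimensional laws of $r$ converge. Since $\tau(0)$ is finite almost surely, Lemma~\ref{lem:path}(a) shows that $\LOLP^{(N)}(B)$ converges for each $N$ and $B$. Finite chains therefore reproduce our loss curves, to any accuracy, on any bounded range of battery sizes.
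\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:worst}}

We first separate the time scales. For $t\in\{1,2,4,\dots\}$, apply Lemma~\ref{lem:path}(c) to the pool. Let $\mathcal K$ be the loss slots with $t\le\tau(k)<2t$. Let $\mathcal A$ be the union of all intervals with length in $[t,2t)$ and deficit greater than $B$. We may take $h=t$, and $0\in\mathcal A$ implies $\sum_iY_i(t)>B$. Summing over $t$ and using Chernoff's bound, we get for every $\theta>0$
\begin{equation}\label{eq:scales}
\LOLP(B)\le (B+1)e^{-\theta B}\sum_{t\in\{1,2,4,\dots\}}\frac1t\prod_{i=1}^N\Eb\, e^{\theta Y_i(t)}.
\end{equation}

\emph{The bound.} Fix $0<\theta<\lambda_*$, a user $i$, and $\rho\in(\theta/\lambda_i,1)$. The intervals that define $Y_i(t)$ lie in $(-2t,2t)$. By Lemma~\ref{lem:path}(b) and Lemma~\ref{lem:dev}, uniformly over integers $x\ge0$,
\[
\Pb[Y_i(t)>x]\le\min\{4t\,p_i(x),\ t^{-\gamma_i+o(1)}\}\le p_i(x)^\rho\; t^{\rho(1+\gamma_i)-\gamma_i+o(1)}.
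\]
Since $\rho\lambda_i>\theta$, the series $\sum_x e^{\theta x}p_i(x)^\rho$ converges. So the event $Y_i(t)>0$ contributes at most $t^{\rho(1+\gamma_i)-\gamma_i+o(1)}$ to $\Eb\,e^{\theta Y_i(t)}$. By Lemma~\ref{lem:dev}, the event $Y_i(t)\le0$ contributes at most $e^{-\theta\Delta_it/4}+t^{-\gamma_i+o(1)}$. Letting $\rho\downarrow\theta/\lambda_i$ gives
\[
\Eb\,e^{\theta Y_i(t)}\le t^{(1+\gamma_i)\theta/\lambda_i-\gamma_i+o(1)}.
\]
Since $\theta<\lambda_*$, the exponents $(1+\gamma_i)\theta/\lambda_i-\gamma_i$ sum to less than $1$. The series in \eqref{eq:scales} converges, so $\lambda\ge\theta$. This proves \eqref{eq:worst}.

\emph{Sharpness.} Consider independent Type I users, and choose for user $i$ a word $w_i$ with drop $m_i$ and calms of length $T_i$. Suppose that $2m_i\le t\le T_i$ for all $i$. There are at least $t/2$ placements of $w_i$ that put its drop inside $(-t,0]$, and in each of them the rest of this window is calm. These placements are disjoint events of probability $\pi_i(w_i)$. By Lemma~\ref{lem:path}(b),
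\begin{equation}\label{eq:overlap}
\LOLP\Big(\sum_i m_i-1\Big)\ \ge\ \frac1t\prod_{i=1}^N\frac{t\,\pi_i(w_i)}2 .
\end{equation}

Now give user $i$ the single pair $(\gamma_i\beta_i,\beta_i)$, where $\beta_i=\lambda_i/(1+\gamma_i)$. It is $\gamma_i$-mixing, and it has exact rate $\lambda_i$ by \eqref{eq:single}. For a large integer $u$, take $t=\lceil e^u\rceil$ and $m_i=\lceil u/\beta_i\rceil$ in \eqref{eq:overlap}. The battery size is $u\sum_i1/\beta_i+O(1)$, and the right side is $\exp(-(1+\sum_i\gamma_i)u+o(u))$. By monotonicity, the upper limit of $-B^{-1}\log\LOLP(B)$ is at most the fraction in \eqref{eq:worst}.

Next, fix $i$ and a window of $m$ slots. A drop of user $i$ fills the window with probability at least $e^{-\lambda_im+o(m)}$. Any other user $l$ is calm throughout the window with probability at least $m^{-C}$, as its word with drop $\lceil(\log m)/\beta_l\rceil$ shows. By Lemma~\ref{lem:path}(b), $\LOLP(m-1)\ge e^{-\lambda_im+o(m)}$. So the upper limit is also at most $\lambda_i$. Hence $\lambda=\lambda_*$ and the rate is exact. \hfill$\square$

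\subsection{Proof of Theorem~\ref{thm:range}}

The left inequality in \eqref{eq:range} is Theorem~\ref{thm:worst} with identical users. It suffices to prove the right inequality for finite $\gamma$.

Since $\lambda^{(1)}<\infty$, we have $p(B)>0$ for all $B$. For one user, let $q_B(t)$ be the probability that $0$ is a loss slot and $\tau(0)=t$. Let $\sigma(B)$ be a median of this measure, so that the sets $\{t\le\sigma(B)\}$ and $\{t\ge\sigma(B)\}$ each have mass at least $p(B)/2$. Steps 1 and 3 below give two lower bounds on the shared $\LOLP$. One decreases with $\sigma(B)$ and the other increases with it.

\emph{Step 1: all users drain together.} Suppose that $0$ is a standalone loss slot for all $N$ users, with the same value of $\tau(0)$. By Lemma~\ref{lem:path}(a), it is a loss slot for the pool with battery $NB$. By Jensen's inequality,
\begin{equation}\label{eq:together}
\LOLP^{(N)}(NB)\ \ge\sum_{t\le\sigma(B)}q_B(t)^N\ \ge\ \Big(\frac{p(B)}2\Big)^N\sigma(B)^{1-N}.
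\end{equation}

\emph{Step 2: slow drains force long periods with little surplus.} Let $1\le v\le\sigma(B)/2$, and let $k$ be a standalone loss slot with $\tau(k)\ge\sigma(B)$. For every $j\in I_k$ we have $0\le D((j,k])\le B$. So the $\tau(k)-v\ge\sigma(B)/2$ slots $j\in I_k$ with $j+v\le k$ all satisfy $D((j,j+v])\ge-B$. Lemma~\ref{lem:path}(c) gives
\begin{equation}\label{eq:stall}
\Pb[U_v\ge-B]\ \ge\ \frac{\sigma(B)\,p(B)}{4(B+1)}.
\end{equation}
Take $v=\lfloor\sigma(B)/2\rfloor$. If $\Delta v/4\le B$, then $\sigma(B)=O(B)$. Otherwise Lemma~\ref{lem:dev} bounds the left side of \eqref{eq:stall} by $v^{-\gamma+o(1)}$. In both cases, as $B\to\infty$,
\[
\log\sigma(B)\le\frac{1+o(1)}{1+\gamma}\log\frac1{p(B)}+O(\log B).
\]
Substituting this in \eqref{eq:together} gives
\begin{equation}\label{eq:liminf}
\lambda^{(N)}\le\Big(1+\frac{N-1}{N(1+\gamma)}\Big)\lambda^{(1)}.
\end{equation}
So far we have not used the exactness of $\lambda^{(1)}$. With it, and with monotonicity in $B$, we also get
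\begin{equation}\label{eq:limsup}
\limsup_{B\to\infty}\frac{-\log\LOLP^{(N)}(B)}B\le\Big(1+\frac{N-1}{N(1+\gamma)}\Big)\lambda^{(1)}.
\end{equation}

\emph{Step 3: one user drains while the others add no surplus.} Fix $\delta>0$, put $B'=\lceil(1+\delta)B\rceil$, and suppose that
\begin{equation}\label{eq:growth}
\sigma(B')\ge2(B'+1)\,\sigma(B).
\end{equation}
Let $t\le\sigma(B)$. Deficits are integers. So if $B'+1$ consecutive blocks of length $t$ have total deficit at least $-B'$, one of the blocks has deficit at least $0$. By \eqref{eq:stall} with battery $B'$ and $v=(B'+1)t$,
\[
\Pb[U_t\ge0]\ \ge\ \frac{\sigma(B')\,p(B')}{4(B'+1)^2}\ \ge\ \frac{\sigma(B)\,p(B')}{2(B'+1)}.
\]
Now apply Lemma~\ref{lem:path}(c) to user $1$ with battery $B$. Let $\mathcal K$ consist of its loss slots $k$ with $\tau(k)\le\sigma(B)$ and $D_i(I_k)\ge0$ for all $i\ge2$. Let $\mathcal A$ be the set of loss slots of the pool with battery $B$. For $k\in\mathcal K$, the pool has deficit greater than $B$ on $I_k$, so $I_k$ meets $\mathcal A$. By independence,
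\begin{equation}\label{eq:alone}
\LOLP^{(N)}(B)\ \ge\ \frac{p(B)}{2(B+1)}\left(\frac{\sigma(B)\,p(B')}{2(B'+1)}\right)^{N-1}.
\end{equation}
When we multiply \eqref{eq:together} by \eqref{eq:alone}, the time scale cancels:
\begin{equation}\label{eq:product}
\LOLP^{(N)}(B)\cdot\LOLP^{(N)}(NB)\ \ge\ \frac{p(B)^{N+1}\,p(B')^{N-1}}{C\,B^{N}}.
\end{equation}

\emph{Step 4: a dichotomy.} Let $B_0=1$ and $B_{n+1}=\lceil(1+\delta)B_n\rceil$. Suppose that \eqref{eq:growth} holds at $B=B_n$ for infinitely many $n$. Taking logarithms in \eqref{eq:product} along these sizes, and using the exactness of $\lambda^{(1)}$, we obtain
\[
(N+1)\lambda^{(N)}\le\big(2N+(N-1)\delta\big)\lambda^{(1)}.
\]
Otherwise $\log\sigma(B_n)=O(n^2)=o(B_n)$, and \eqref{eq:together} gives the stronger bound $\lambda^{(N)}\le\lambda^{(1)}$. Letting $\delta\downarrow0$ yields $\lambda^{(N)}\le\frac{2N}{N+1}\lambda^{(1)}$. Together with \eqref{eq:liminf}, this proves \eqref{eq:range}.

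\emph{Step 5: every value is attained.} For $0<s\le1/(1+\gamma)$, the Type I user with pair $(1-s,s)$ is $\gamma$-mixing. It has ratio $1-\frac{N-1}Ns$, by the sharpness part of Theorem~\ref{thm:worst}. The pair $(1,0)$ gives an $\infty$-mixing user. Its ratio is $1$, and its rates are exact, by \eqref{eq:range} and \eqref{eq:limsup}.

It remains to show that for $0<s\le N/(N+1)$ the Type II user has exact rate $\lambda^{(N)}=\theta$, where $\theta:=1+\frac{N-1}Ns$. This user is $(1/s-1)$-mixing and has exact standalone rate $1$, so \eqref{eq:limsup} bounds the upper limit by $\theta$. For the other direction, put $A(t)=\Eb\,e^{\theta U_t}$. Lemma~\ref{lem:path}(a), a union bound over $\tau(0)$ and Chernoff's bound give
\begin{equation}\label{eq:union}
\LOLP^{(N)}(B)\le e^{-\theta B}\sum_{t\ge1}A(t)^N .
\end{equation}
We show that this series converges.

A prefix or suffix of length $\ell$ of any word has sum at least $\log(1+\ell)$. Indeed, the sum is $\ell$ if $\ell\le8m$. Otherwise it is at least $6m$, while $1+\ell\le18m+2e^{2m}+2\le e^{6m}$. If the window $(-t,0]$ does not lie inside one word, it splits into such pieces, and then $U_t\le-\log(1+t)$. As $\theta\ge1$, it follows that
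\[
A(t)\le \frac1t+\sum_{m\ge1}A_m(t),
\]
where $A_m(t)$ is the contribution of the event that the window lies inside one word with index $m$.

This contribution vanishes unless $t\le Cme^{2sm}$. Each choice of $G$ and of a placement of the window in the word has probability at most $m^{-4}e^{-2m}/T$. There are three cases.
\begin{enumerate}
\item The window meets neither drop. Then $U_t\le0$, and there are at most $CmT^2$ choices. They contribute at most $Cm^{-3}e^{2m(s-1)}$.
\item It meets exactly one drop. Then $U_t\le m$. The window starts in the first $9m$ letters or ends in the last $9m$, so there are at most $18mT$ choices. They contribute at most $Cm^{-3}e^{2m(\theta/2-1)}$.
\item It meets both drops. Then $U_t\le2m$. The window starts in the first $9m$ letters and $t-18m\le G\le t$, so there are at most $Cm^2$ choices. They contribute at most $Cm^{-2}e^{2m(\theta-1-s)}$.
\end{enumerate}
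We have $\theta-1-s=-s/N$. We also have $s-1\le-s/N$, because $s\le N/(N+1)$. The remaining exponent $\theta/2-1$ is the average of these two. Hence $A_m(t)\le Cm^{-2}e^{-2sm/N}$, and the $\ell^N$ norm of the sequence $A_m(\cdot)$ is at most $Cm^{-2+1/N}$. Since $N\ge2$, these norms are summable and $(1/t)_{t\ge1}\in\ell^N$. By Minkowski's inequality, the series in \eqref{eq:union} converges. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:shape}}

(a) Write $\psi(N)=N\lambda^{(N)}$, and let $M\ge N$. If $M$ users have total deficit greater than $B$ on an interval, then by averaging some $N$ of them have deficit greater than $NB/M$ on it. Parts (b) and (c) of Lemma~\ref{lem:path} give
\[
\LOLP^{(M)}(B)\le(B+1)\binom MN\LOLP^{(N)}(\lfloor NB/M\rfloor).
\]
So $\psi$ is nondecreasing.

Next, apply \eqref{eq:liminf} with $\gamma=0$ to $n$ copies of the sum of $N$ users. This gives $\psi(nN)\le(2n-1)\psi(N)$, and in particular $\psi$ is finite. For arbitrary $M$ and $N$, the choice $n=\lceil M/N\rceil$ now yields $\psi(M)\le(1+2M/N)\psi(N)$. Define
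\[
\phi(x)=\inf_{N\ge1}(1+2x/N)\,\psi(N).
\]
Then $\phi\in\Phi$ and $\psi(M)\le\phi(M)\le3\psi(M)$ for all $M$.

(b) For each $j\ge1$, let $x\mapsto a_jx+\beta_j$ be a supporting line of $\phi$ at $j$. Then $a_j,\beta_j\ge0$, and $Na_j+\beta_j\ge\phi(N)$ with equality at $j=N$. Take the Type I user with these pairs, and fix $N$. Using the word $(N,m)$ for every user in \eqref{eq:overlap}, with $t=T$, we get
\[
\LOLP^{(N)}(Nm-1)\ge e^{-\phi(N)m+o(m)}.
\]
So the upper limit of $-B^{-1}\log\LOLP^{(N)}(B)$ is at most $\phi(N)/N$.

For the other direction, let $0<\kappa<1$ and $0<\theta<\kappa\phi(N)/N$. If $Y(t)>0$, the maximizing interval lies inside one word $w$, with some label $(j,m)$. Then $|w|\ge t$, the drop of $w$ meets $(-2t,2t)$, and $Y(t)\le m$. For a given $w$, this has probability at most $(4t+m)\pi(w)\le5tm\,\pi(w)$. Using $t\le t^{\kappa/N}|w|^{1-\kappa/N}$ and $|w|\le20me^{\beta_jm}$, we find
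\[
\Eb\,e^{\theta Y(t)}\le1+C\,t^{\kappa/N}\sum_{m\ge1}\sum_{j\le m}m^{-2}e^{(\theta-a_j-\kappa\beta_j/N)m}.
\]
The double sum is finite, because $a_j+\kappa\beta_j/N\ge\kappa\phi(N)/N>\theta$. The terms of the series in \eqref{eq:scales} are therefore $O(t^{\kappa-1})$, and $\lambda^{(N)}\ge\theta$. Now let $\kappa\uparrow1$ and $\theta\uparrow\phi(N)/N$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:path}}\label{sec:pathproof}

(a) The time $\tau(k)$ is finite because $\Delta>0$. For $1\le u\le B$, we have $b(j+1)<u$ if and only if $b(j)<u-r(j)$. Slot $k$ is a loss slot when $b(k)<-r(k)$. Iterating backwards, this is equivalent to $b(k-\tau(k)+1)<D(I_k)$. That inequality is false if $D(I_k)\le0$ and true if $D(I_k)>B$. So a loss occurs exactly when the backward deficit exceeds $B$ before it becomes nonpositive. This event shrinks as $B$ grows.

(b) Outside loss slots, $b(k+1)\le b(k)+r(k)$. An interval $I$ with no loss slot thus ends with a charge of at most $B-D(I)$, so $D(I)\le B$.

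(c) We claim that a slot $j$ lies in at most $B+1$ of the intervals $I_k$. If $j\in I_k$, then $D((j,k])\in\{0,\dots,B\}$. If also $j\in I_{k'}$ with $k'>k$, then $(k,k']$ is a nonempty proper suffix of $I_{k'}$ and has positive deficit. So the values $D((j,k])$ are distinct, which proves the claim. By stationarity,
\[
h\,\Pb[0\in\mathcal K]\le\sum_j\Pb[0\in\mathcal K,\ j\in I_0\cap\mathcal A]
=\sum_k\Pb[k\in\mathcal K,\ 0\in I_k\cap\mathcal A]\le(B+1)\Pb[0\in\mathcal A].
\]
\hfill$\square$

\subsection{Proofs of Lemmas~\ref{lem:dev} and~\ref{lem:mix}}\label{sec:mixproofs}

In both proofs $t$ is large and $J=\lceil\log^2t\rceil$.

\emph{Lemma~\ref{lem:dev}.} Let $R$ be an integer with $|r|\le R$, so that $\Delta\le R$. Put $g=\lfloor t/J^2\rfloor$ and $Z_j=J^{-1}\sum_{l=0}^{J-1}r(j+lg)$. Each term takes at most $2R+1$ values. So replacing the last term of a partial sum by an independent copy changes the distribution function of that sum by at most $(2R+1)\alpha(g)$. By induction and Hoeffding's inequality,
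\[
\Pb[Z_j\le\Delta/2]\le e^{-J\Delta^2/(8R^2)}+J(2R+1)\alpha(g)\le t^{-\gamma+o(1)}.
\]
Let $V$ count the $j\in(-2t,2t)$ with $Z_j\le\Delta/2$. For any interval $I$, the sums of $Z_j$ and of $r(j)$ over $I$ differ by at most $2RJg\le2Rt/J$. Therefore
\[
Y(t)\le-\Delta t/2+2RV+2Rt/J .
\]
The event $Y(t)>-\Delta t/4$ thus forces $V\ge\Delta t/(10R)$. Since $\Eb V\le4t\,\Pb[Z_0\le\Delta/2]$, Markov's inequality completes the proof. \hfill$\square$

\emph{Lemma~\ref{lem:mix}.} We may assume $\gamma>0$. Attach i.i.d.\ words $W_k$ to all slots, and let the user read $W_k$ if it starts a new word at slot $k$. Call $k$ a \emph{cut} if $|W_{k-n}|\le n$ for all $n\ge1$. At a cut, every reading begun earlier starts a new word. A slot is a cut with probability $c_0=\prod_{n\ge1}\Pb[L\le n]$, which is positive because $\Pb[L=1]>0$ and $\Eb L<\infty$. So cuts occur arbitrarily far in the past, and reading from them defines the stationary user.

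If $[1,t]$ contains a cut, then from slot $t$ onwards $r$ agrees with the reading begun at slot $1$. That reading is independent of $(r(k))_{k\le0}$. Hence $\alpha(t)\le2\,\Pb[\text{no cut in }[1,t]]$.

Put $g=\lfloor t/J\rfloor$. For $l=1,\dots,J$, consider the event that $|W_{lg-n}|\le n$ for all $1\le n<g$. These events are independent, and each has probability at least $c_0$. If the $l$th holds and $lg$ is not a cut, then $|W_{lg-n}|>n$ for some $n\ge g$. So for $0<\gamma'<\gamma$,
\[
\Pb[\text{no cut in }[1,t]]\le(1-c_0)^J+J\sum_{n\ge g}\Pb[L>n]\le(1-c_0)^J+Jg^{-\gamma'}\,\Eb L^{1+\gamma'}.
\]
The right side is at most $t^{-\gamma'+o(1)}$. Now let $\gamma'\uparrow\gamma$. \hfill$\square$

\section{Concluding Remarks}

The economy of scale found in \cite{DNK} rests on independence across users together with short memory in time. The second requirement is mild, since one rapidly mixing participant secures the guarantee for the whole pool. Without it, independent copies of a user may need $N$ times the battery of one, or only the fraction $(N+1)/(2N)$ of it. A battery that shrinks with $N$ is therefore not, by itself, evidence of negative correlation.

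Several questions remain. We do not know whether the constant $2N/(N+1)$ also holds for the upper limit in \eqref{eq:limsup}, or whether the factor of three in Theorem~\ref{thm:shape} can be reduced. For heterogeneous users we have found the worst case but not the best. Our extremal users spend long periods in exact balance, and it would be useful to know how much of their behavior appears at moderate reliability targets for prosumers who match demand with local backup generation.

\end{document}
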